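# Optimal Wide-Region Target Acquisition under Sublinear Power-Law Noise: Sorted Posterior Matching Should Not Match One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target lies uniformly at random in one of $M=B/\delta$ locations. Probing $k$ locations together returns the indicator of its presence plus Gaussian noise of variance $\delta\sigma^2f(k)$. This paper treats the regime $M\to\infty$ with $\delta$, $\sigma^2$ and the error probability $\epsilon$ fixed, for $f(k)=k^\gamma$ and, more generally, for non-decreasing regularly varying $f$ of index $\gamma$. For $0<\gamma<1$, the least expected number of measurements over all adaptive strategies is shown to be
$$(1-\epsilon+o(1))\,\frac{2(2-\gamma)^{2-\gamma}}{\gamma(1-\gamma)^{1-\gamma}}\;\delta\sigma^2f(M).$$
The converse rests on a potential built from a Rényi entropy of the posterior. The optimum is attained by sorted Posterior Matching, with randomized stopping at time zero, when it probes posterior mass $(1-\gamma)/(2-\gamma)$ instead of $1/2$. The exact first-order cost of the usual rule is also found, for $0<\gamma<2$. For white noise, $f(k)=k$, it is $4B\sigma^2$, and lowering the probed mass brings it arbitrarily close to $2B\sigma^2$.

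## I. Introduction

Suppose that a region of width $B$ is divided into $M=B/\delta$ locations, and that an unknown location $W$ holds a target. At time $n$ an agent picks a set $S_n$ of locations and observes
$$Y_n=\mathbf 1\{W\in S_n\}+Z_n,\qquad Z_n\sim\mathcal N\big(0,\ \delta\sigma^2f(|S_n|)\big),\tag{1}$$
where $f$ is non-decreasing. The agent wants to identify $W$ with error probability at most $\epsilon$, using few measurements on average.

Lalitha, Ronquillo and Javidi [1] studied this model, first for $f(k)=k$ and then for general $f$, with $f(k)=k^\gamma$ as their example. They bounded the cost of a two-stage strategy. Its second stage is sorted Posterior Matching (sortPM) [2], which probes the most likely locations up to total posterior mass $1/2$. In their simulations, sortPM on its own was the best strategy tested.

We ask how far that bound and that strategy can be improved when $B\to\infty$ with $\delta$ fixed. In this regime the early, very noisy measurements dominate the cost. The answer therefore depends on the shape that a strategy gives to the posterior, and not only on its entropy.

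### A. Our Contributions

Throughout, $f$ is regularly varying of index $\gamma>0$, and $\delta,\sigma^2,\epsilon$ are fixed.

1. For $0<\gamma<1$, Theorem 1 gives the optimal expected number of measurements to first order, including the constant. For $f(k)=k^\gamma$ the converse is non-asymptotic. The two-stage bound of [1] exceeds the optimum by a factor of order at least $\ln\ln M$.
2. In the same range, Corollary 1 expresses the optimum through the non-adaptive capacity $C(M)$ of [1]. It is asymptotic to $(1-\epsilon)/(\gamma C(M))$, whereas a fixed-length non-adaptive search needs at least $(1-\epsilon-o(1))\ln M/C(M)$ measurements.
3. Theorem 2 gives the exact first-order cost of sortPM with any probed mass $\theta\in(0,1/2]$, provided $\gamma(1-\theta)<1$. The usual choice $\theta=1/2$ is strictly suboptimal for every $\gamma\in(0,2)$.

### B. Applications

The two applications described in [1] give meaning to the exponent.

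**Example 1 (Beam alignment).** If a beam covering $k$ sectors has signal-to-noise ratio proportional to $k^{-\gamma}$, then $f(k)=k^\gamma$. An ideal beam has $\gamma=1$. A smaller exponent models a beam whose gain grows more slowly as it is narrowed.

**Example 2 (Spectrum sensing).** Summing $k$ subbands with independent noise gives $\gamma=1$. Other exponents are proposed in [1] to model correlated noise. Here $B\to\infty$ is the wideband limit.

Most work on measurement dependent noise refines the resolution within a fixed region [2]–[5]. In that regime, with Bernoulli noise, sortPM attains the optimal rate and reliability [3]. Those results do not determine the cost of searching a growing region.

For $\gamma=1$, model (1) is a case of adaptive compressive sensing of a one-sparse vector. A lower bound of order $B\sigma^2$ is in [6], and bisection with a suitable allocation of effort attains that order [7]. Such allocations also adapt to other exponents, so our concern is the constant.

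The closest work is by Simchi, Kochman and Sabag [8]. They prove that the follow-the-leader rule of Posner and Rumsey [9] and Zigangirov [10] is optimal for scanning Brownian channels from a uniform prior, and they extend this to unit-norm linear measurements. This gives the sharp converse for $\gamma=1$. Like them, we bound the drift of a scalar statistic of the posterior in continuous time. Their statistic is the geometric mean, and their optimal rule singles out one location. For $\gamma<1$, pooling reduces the noise per location, their theorem gives no sharp bound, and the size of the probed set must be controlled. We use a power sum in the converse and a monotonicity property of sorted updates in the achievability.

*Notations:* Logarithms are natural. For a probability vector $\rho$, we write $\rho(S)=\sum_{i\in S}\rho(i)$, and $\rho^\downarrow$ is its decreasing rearrangement. The symbol $\sim$ between two sequences means that their ratio tends to one as $M\to\infty$.

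## II. Problem Setup

### A. Problem Formulation

Let $W$ be uniform on $\{1,\dots,M\}$, with $M\ge2$. The function $f:[1,\infty)\to(0,\infty)$ is non-decreasing and *regularly varying of index* $\gamma>0$. This means that $f(tx)/f(x)\to t^\gamma$ as $x\to\infty$, for every $t>0$. Put
$$N(k)=\delta\sigma^2f(k).$$

A strategy chooses each non-empty set $S_n$ from the past observations and an independent random seed. The noise in (1) is $Z_n=\sqrt{N(|S_n|)}\,G_n$, where the $G_n$ are i.i.d. standard Gaussians independent of $W$ and the seed. The strategy stops at an almost surely finite stopping time $\tau\ge0$ and outputs $\hat W$. It is *$\epsilon$-reliable* if $\mathsf P(\hat W\ne W)\le\epsilon$.

Let $\mathcal F_n$ be generated by the seed and $Y_1,\dots,Y_n$, and let $\rho_n$ be the posterior of $W$ given $\mathcal F_n$. The *size* and the *mass* of the $n$-th measurement are
$$k_n=|S_n|,\qquad m_n=\rho_{n-1}(S_n).$$

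**Definition 1 (Optimal Acquisition Time).** $T^*_\epsilon(M)$ is the infimum of $\mathbb E[\tau]$ over all $\epsilon$-reliable strategies.

### B. Sorted Search Strategies

**Definition 2 (The Strategy $\mathrm{sortPM}(\theta,\epsilon)$).** Let $\theta\in(0,1/2]$ and $\epsilon\in(0,1)$. At time $n$, probe the $k_n$ most likely locations, where
$$k_n\in\operatorname*{argmin}_{1\le k\le M}\Big|\sum_{j\le k}\rho^\downarrow_{n-1}(j)-\theta\Big|.$$
Ties are broken arbitrarily. Stop once $\max_i\rho_n(i)\ge1-\epsilon$, and output a most likely location.

The rule of [1], [2] is the case $\theta=1/2$. Lemma 3 shows that the strategy stops almost surely, so it is $\epsilon$-reliable.

## III. Preliminaries: Posterior Updates, Regular Variation and Capacity

Let $\xi_n=(2Y_n-1)/(2N(k_n))$. By Bayes' rule, the updated mass of the probed set is
$$m_n':=\rho_n(S_n)=\frac{m_ne^{\xi_n}}{1-m_n+m_ne^{\xi_n}}.$$
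When $m_n<1$, entries inside $S_n$ are multiplied by $m_n'/m_n$, and entries outside by
$$\Lambda_n=\frac{1-m_n'}{1-m_n}=\frac1{1-m_n+m_ne^{\xi_n}}.\tag{2}$$
Both factors have mean one given $\mathcal F_{n-1}$.

We use three facts on regular variation [11, Section 1.5]. First, $N(k)=k^{\gamma+o(1)}$. Second, $\sum_{x\le M}N(x)/x\sim N(M)/\gamma$, by Karamata's theorem. Third, Potter's bounds state that for each small $\eta>0$ there is a $k_\eta$ such that
$$(1-\eta)\Big(\frac kM\Big)^{\gamma+\eta}\le\frac{N(k)}{N(M)}\le(1+\eta)\Big(\frac kM\Big)^{\gamma-\eta},\qquad k_\eta\le k\le M.\tag{3}$$
Since $N(M)M^{-\gamma-\eta}\to0$, the left inequality holds for all $1\le k\le M$ once $M$ is large.

Let $C_{\rm BAWGN}(q,v)$ be the mutual information between a $\mathrm{Bern}(q)$ input and its sum with independent $\mathcal N(0,v)$ noise. Then
$$C_{\rm BAWGN}(q,v)\le\frac{q(1-q)}{2v},\qquad \lim_{v\to\infty}v\,C_{\rm BAWGN}(q,v)=\frac{q(1-q)}2.\tag{4}$$
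The inequality follows from the Gaussian capacity bound. The limit is [12, Lemma 1], and it is locally uniform in $q\in(0,1)$ by concavity. Following [1], the non-adaptive capacity with $x\ge2$ locations is
$$C(x)=\max_{1\le k\le x}C_{\rm BAWGN}\big(k/x,\,N(k)\big).$$
Let $q^*(x)$ be a maximizing value of $k/x$.

## IV. Main Results

Define
$$\kappa(\gamma,\theta)=\frac{2}{\gamma\,\theta^{1-\gamma}(1-\theta)}.$$
For $0<\gamma<1$, its unique minimizer in $\theta$ and its minimum are
$$\theta_\gamma=\frac{1-\gamma}{2-\gamma},\qquad \kappa_\gamma=\frac{2(2-\gamma)^{2-\gamma}}{\gamma(1-\gamma)^{1-\gamma}}.$$

**Theorem 1.** *Let $f$ have index $\gamma\in(0,1)$, and fix $\delta$, $\sigma^2$ and $\epsilon\in(0,1)$. Then*
$$\lim_{M\to\infty}\frac{T^*_\epsilon(M)}{\delta\sigma^2f(M)}=(1-\epsilon)\,\kappa_\gamma .$$
*If $f(k)=k^\gamma$, then for every $M\ge2$,*
$$T^*_\epsilon(M)\ge\kappa_\gamma\,\delta\sigma^2M^\gamma\Big(1-\epsilon-\frac{(2-\gamma)^2}{2(1-\gamma)}M^{-\gamma/(2-\gamma)}\Big).\tag{5}$$

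**Theorem 2.** *Let $\theta\in(0,1/2]$, and let $f$ have index $\gamma$ with $0<\gamma<1/(1-\theta)$. Fix $\delta$, $\sigma^2$ and $\epsilon\in(0,1)$. Under $\mathrm{sortPM}(\theta,\epsilon)$,*
$$\lim_{M\to\infty}\frac{\mathbb E[\tau]}{\delta\sigma^2f(M)}=\kappa(\gamma,\theta).$$
*In particular, for $\theta=1/2$ and $0<\gamma<2$, the limit is $2^{3-\gamma}/\gamma$.*

The limit in Theorem 2 does not depend on $\epsilon$. The factor $1-\epsilon$ in Theorem 1 comes from abandoning the search at time zero with probability close to $\epsilon$, a device from [13].

**Corollary 1.** *Under the assumptions of Theorem 1, $q^*(M)\to\theta_\gamma$ and*
$$T^*_\epsilon(M)\sim\frac{1-\epsilon}{\gamma\,C(M)}\sim(1-\epsilon)\sum_{x=2}^M\frac1{x\,C(x)}.\tag{6}$$

The theorems and the corollary are proved in Appendix C.

**Remark 1.** The leading terms of the two-stage bound in [1] are
$$\frac{\ln(1/\alpha)}{C(M)}+\frac{\ln(\alpha M)}{C_{\rm BAWGN}(1/2,\,N(\alpha M/2))},$$
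where $\alpha$ is the fraction of the region kept after the first stage. Let $0<\gamma<1$. If $\alpha\le(\ln M)^{-1/(4\gamma)}$, the first term is $\Omega(N(M)\ln\ln M)$. Otherwise (3) and (4) show that the second is $\Omega(N(M)\sqrt{\ln M})$.

One might use many stages, each reducing the width from $x$ to $x'$ at cost $\ln(x/x')/C(x)$. Refining the stages leads to the sum in (6). However, the bound for each stage also has a confirmation term, and for a stage of width comparable to $M$ this term is already of order $N(M)$. Corollary 1 says that the idealized cost, with no confirmation terms, can be reached by a single stationary rule. It also says that no strategy improves on it by more than the factor $1-\epsilon$.

**Remark 2.** The best mass for sortPM is the limit of the composition $q^*$ that [1] uses in its non-adaptive stage.

The two lemmas below contain the main work.

### A. Converse: Arbitrary Adaptive Search Strategies

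For $p\in(0,1)$, define
$$Q_p(\rho)=M^{p-1}\sum_i\rho(i)^p\in[M^{p-1},1].$$
This is an increasing function of the Rényi entropy of order $p$, and it equals one at the uniform distribution.

**Lemma 1.** *Let $\gamma>0$ and $\theta\in(0,1)$ satisfy $\gamma(1-\theta)<1$. Put*
$$a=\gamma(1-\theta),\qquad p=1-a,\qquad L=\frac1{(1-\theta)p},\qquad \nu=\gamma-\frac{1-2\theta}{1-\theta}.$$
*Assume only that $N(k)\ge A(k/M)^\gamma$ for $1\le k\le M$, with $A>0$. Then every $\epsilon$-reliable strategy satisfies*
$$\mathbb E\Big[\sum_{n=1}^\tau\omega_n\Big]\ge\kappa(\gamma,\theta)\,A\,\Big(1-\min\big\{\epsilon+LM^{-a},\ L\,\mathbb E[Q_p(\rho_\tau)]\big\}\Big),$$
*where*
$$\omega_n=\Big(\frac\theta{m_n}\Big)^{\nu}\exp\Big(\frac{|\nu(\nu+1)|}{2N(k_n)}\Big).$$

The proof is in Appendix A. When $\theta=\theta_\gamma$ we have $\nu=0$, so the left side is $\mathbb E[\tau]$ for every strategy. For other $\theta$, the lemma bounds the cost of strategies that probe mass close to $\theta$.

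### B. Achievability: Sorted Posterior Matching

**Lemma 2.** *Let $f$ have any index $\gamma>0$, and fix $\theta\in(0,1/2]$ and $\epsilon\in(0,1)$. Under $\mathrm{sortPM}(\theta,\epsilon)$,*
$$\limsup_{M\to\infty}\frac{\mathbb E[\tau]}{N(M)}\le\kappa(\gamma,\theta).$$

The proof is in Appendix B. It follows the smallest power-law envelope, of a fixed exponent, that lies above the tail of the sorted posterior. Apart from negligible exceptions, each measurement multiplies the height of this envelope by at most $\Lambda_n$, however the locations are reordered. The height also bounds the size of the next measurement. This reduces the analysis to one dimension.

## V. Extensions and Generalizations

### A. Linear noise

For $f(k)=k$, Theorem 2 gives
$$\mathbb E[\tau]\sim\frac{2B\sigma^2}{1-\theta}.$$
Thus sortPM as used in [1] takes $(4+o(1))B\sigma^2$ measurements, and a small $\theta$ saves almost half of them.

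The limiting constant $2$ cannot be improved, by [8, Theorem III.1 and eq. (9)]. That result concerns $M$ standard Brownian channels, a uniformly chosen one of which has unit drift. It states that identifying this channel by unit-norm linear measurements, with average error at most $\epsilon\le1-1/M$, takes mean time at least
$$\frac{2(M-1)}M\Big[(M-2)\Big(1-\frac{M\epsilon}{M-1}\Big)+(1-2\epsilon)\ln\frac{(M-1)(1-\epsilon)}\epsilon\Big].$$
A measurement in (1) amounts to using the vector $\mathbf 1_S/\sqrt{|S|}$ for time $1/(\delta\sigma^2)$. Hence $T^*_\epsilon(M)\ge(2(1-\epsilon)-o(1))B\sigma^2$. In particular, the last assertion of Corollary 2 in the arXiv version of [1], that $o(B/\delta)$ adaptive measurements suffice, cannot hold.

### B. Superlinear noise

For $f(k)=k^\gamma$ with $1<\gamma<2$, Theorem 2 shows that the usual sortPM takes $\Theta(M^\gamma)$ measurements. Probing each location alone $\lceil8N(1)\ln(M/\epsilon)\rceil$ times and thresholding the averages at $1/2$ is $\epsilon$-reliable, by the union bound. In this range sortPM is therefore polynomially slower than non-adaptive exhaustive search.

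### C. Other matching rules

The lower bound in Theorem 2 uses only the stopping rule and the bounds on $m_n$ in Lemma 3(i). It holds for every way of choosing sets that obeys those bounds, sorted or not. The loss at $\theta=1/2$ is thus caused by the probed mass itself.

## VI. Numerical Results

Table I evaluates the constants of Theorems 1 and 2 from their formulas.

**Table I. The best probed mass and the cost of using one half**

| $\gamma$ | $\theta_\gamma$ | $\kappa_\gamma$ | $\kappa(\gamma,1/2)$ | Ratio |
|---|---|---|---|---|
| 0.25 | 3/7 | 26.43 | 26.91 | 1.02 |
| 0.5 | 1/3 | 10.39 | 11.31 | 1.09 |
| 0.75 | 1/5 | 4.98 | 6.34 | 1.27 |
| 0.9 | 1/11 | 3.11 | 4.76 | 1.53 |
| limit $\gamma\uparrow1$ | 0 | 2 | 4 | 2 |

## VII. Conclusion and Future Work

For Gaussian noise whose variance is regularly varying of index $\gamma\in(0,1)$, we determined to first order the optimal cost of adaptive search over a growing region. Sorted Posterior Matching attains it, up to the saving from abandoning the search, once its probed mass is changed to $(1-\gamma)/(2-\gamma)$. Our results do not give the optimal constant for $\gamma>1$, for a fixed number of measurements, or for several targets. It would also be useful to know for which other noise functions the sum in (6) is the right answer.

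## Appendix

### A. Proof of Lemma 1

Hölder's inequality gives, for every set $S$,
$$M^{-a}\sum_{i\in S}\rho(i)^p\le(|S|/M)^a\rho(S)^p.\tag{7}$$

*1) The potential.* Put $r=a/\theta$, so that $r>a$. For $z\in(0,1]$, let
$$h(z)=\int_z^1t^{r-2}\,dt,\qquad g(z)=z^p\big(1+p\,h(z)\big).$$
Then $g(1)=1$. Also $g(0+)=0$, because $p>0$ and $p+r-1=r-a>0$. Using $1-z^{r-1}=(r-1)h(z)$, we find
$$z\,g'(z)=p\big(g(z)-z^{r-a}\big)=p(r-a)z^ph(z)>0,\qquad 0<z<1.\tag{8}$$
So $g$ is an increasing bijection of $[0,1]$, and its inverse is smooth on $(0,1)$. Define
$$\Psi(x)=L\int_0^x\big(g^{-1}(t)\big)^a\,dt,\qquad 0\le x\le1.$$
This function is increasing and $L$-Lipschitz, with $\Psi(0)=0$. By (8),
$$\Psi(1)=L\int_0^1z^ag'(z)\,dz=Lp(r-a)\int_0^1h(z)\,dz=Lp\,\frac{r-a}r=1.$$
For $x\in(0,1)$, write $z=g^{-1}(x)$ and $y=z^{r-a}$. Then (8) gives $x>y$ and
$$\Psi'(x)=Lz^a,\qquad\Psi''(x)=\frac{La\,z^a}{p\,(x-y)}.\tag{9}$$

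*2) The terminal value.* The derivative of $t\mapsto\Psi(t^p)$ is $Lp\,(z/t)^a$, where $g(z)=t^p$. Since $(z/t)^p=1/(1+ph(z))$ increases with $z$, this map is convex. Hence $\Psi(t^p)\le t$ on $[0,1]$.

Take $t=1-\max_i\rho(i)$. Applying (7) to all locations but a most likely one gives $Q_p(\rho)\le t^p+M^{-a}$, so $\Psi(Q_p(\rho))\le t+LM^{-a}$. An $\epsilon$-reliable strategy has $\mathbb E[1-\max_i\rho_\tau(i)]\le\epsilon$. Together with $\Psi(x)\le Lx$, this yields
$$\mathbb E\big[\Psi(Q_p(\rho_\tau))\big]\le\min\big\{\epsilon+LM^{-a},\ L\,\mathbb E[Q_p(\rho_\tau)]\big\}.\tag{10}$$

*3) Continuous time.* Realize $Y_n$ as the increment over $[n-1,n]$ of a Brownian motion with drift $\mathbf 1\{W\in S_n\}$ and variance $N(k_n)$ per unit time. The strategy still uses only the increments. Let $\rho_t$ be the posterior given the seed and the path up to time $t$. The increments are sufficient statistics, so this agrees with the earlier $\rho_n$ at integer times.

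On $[n-1,n]$, write $S=S_n$, $s=|S|/M$, $v=N(|S|)$ and $m=m(t)=\rho_t(S)$. The standard filtering equation [14, Chapter 9] is
$$d\rho_t(i)=\rho_t(i)\big(\mathbf 1\{i\in S\}-m\big)v^{-1/2}\,d\beta_t,\tag{11}$$
where the innovation $\beta$ is a standard Brownian motion.

*4) The drift.* Fix $\lambda\in(0,1)$, and put
$$X=\lambda Q_p(\rho_t),\qquad X_S=\lambda M^{-a}\sum_{i\in S}\rho_t(i)^p.$$
The factor $\lambda$ keeps $X$ in a compact subset of $(0,1)$, where $\Psi$ is smooth. By Itô's formula,
$$dX=\frac p{\sqrt v}(X_S-mX)\,d\beta_t-\frac{ap}{2v}\big[(1-2m)X_S+m^2X\big]dt.$$
Let $z=g^{-1}(X)$ and $y=z^{r-a}$. By (9) and $Lap=\gamma$, the drift of $\Psi(X)$ is $-\gamma\Gamma/(2v)$, where
$$\begin{aligned}
\Gamma&=z^a\Big[(1-2m)X_S+m^2X-\frac{(X_S-mX)^2}{X-y}\Big]\\
&\overset{(a)}=z^a\Big[X_S-m^2y-\frac{(X_S-my)^2}{X-y}\Big]\\
&\overset{(b)}\le z^as^am^p-m^2z^r\\
&\overset{(c)}\le(1-\theta)\,\theta^{1-\gamma}s^\gamma(\theta/m)^\nu .
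\end{aligned}$$
Here $(a)$ follows by writing $X_S-mX=(X_S-my)-m(X-y)$ and expanding the square. Step $(b)$ uses $X>y$ and (7). Step $(c)$ is the weighted AM–GM inequality applied to the identity
$$z^as^am^p=\Big(\frac{m^2z^r}\theta\Big)^{\theta}\Big(\theta^{1-\gamma}s^\gamma(\theta/m)^\nu\Big)^{1-\theta}.$$
The identity holds because $r\theta=a$, $\;2\theta-\nu(1-\theta)=p$ and $(1-\gamma+\nu)(1-\theta)=\theta$.

Since $v\ge As^\gamma$, the drift of $\Psi(X)$ is at least $-(\theta/m)^\nu/(\kappa(\gamma,\theta)A)$. The stochastic integral in $\Psi(X)$ has a bounded integrand. We take expectations at time $\min\{\tau,n\}$, let $n\to\infty$, and then let $\lambda\uparrow1$. Bounded and monotone convergence give
$$\mathbb E\int_0^\tau\Big(\frac\theta{m(t)}\Big)^\nu dt\ \ge\ \kappa(\gamma,\theta)A\Big(1-\mathbb E\big[\Psi(Q_p(\rho_\tau))\big]\Big).\tag{12}$$

*5) Return to discrete time.* By (11), $dm=m(1-m)v^{-1/2}d\beta_t$ on $[n-1,n]$. So $m^{-\nu}$ has drift $\frac{\nu(\nu+1)}{2v}(1-m)^2m^{-\nu}$. With $c=|\nu(\nu+1)|/(2v)$, the process $e^{-c(t-n+1)}m(t)^{-\nu}$ is a non-negative local supermartingale on this interval. Therefore
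$$\mathbb E\big[(\theta/m(t))^\nu\mid\mathcal F_{n-1}\big]\le\omega_n,\qquad n-1<t\le n.$$
The event $\{\tau\ge n\}$ belongs to $\mathcal F_{n-1}$, so the left side of (12) is at most $\mathbb E\sum_{n\le\tau}\omega_n$. Combining this with (10) proves the lemma. ∎

### B. Proof of Lemma 2

Let $K=\lceil e^{\sqrt{\ln M}}\rceil$. Call a measurement *narrow* if $k_n\le K$ and *wide* otherwise. Let $\tau_{\rm nar}$ and $\tau_{\rm wide}$ count the two kinds.

#### 1) Consequences of matching

**Lemma 3.** *Let $c_0=\min\{2\theta/3,\epsilon\}$. Under the assumptions of Lemma 2:*

(i) *For $1\le n\le\tau$ we have $c_0\le m_n\le1-c_0$. If $k_n\ge2$, then $|m_n-\theta|\le1/(2k_n)$.*

(ii) *$\mathbb E[\tau]<\infty$ and $\mathbb E[\tau_{\rm nar}]\le M^{o(1)}$.*

(iii) *For each fixed $p\in(0,1)$, $\mathbb E[Q_p(\rho_\tau)]\to0$ as $M\to\infty$.*

*Proof.* (i) Drop the time index. If $k<M$, comparing $k$ with $k+1$ in Definition 2 gives
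$$\theta-m\le\rho^\downarrow(k+1)/2\le m/(2k).$$
If $k=M$, then $m=1>\theta$. In both cases $m\ge2\theta/3$. If $k\ge2$, comparing $k$ with $k-1$ gives
$$m-\theta\le\rho^\downarrow(k)/2\le m/(2k),$$
so $m\le4\theta/3\le1-c_0$. If $k=1$, then $m<1-\epsilon$ because the search has not stopped.

(ii) The $n$-th measurement lowers the Shannon entropy of the posterior by $C_{\rm BAWGN}(m_n,N(k_n))$ in conditional expectation. The total variation distance between $\mathcal N(0,v)$ and $\mathcal N(1,v)$ is $\mathsf P(|G_1|\le1/(2\sqrt v))$. By Pinsker's inequality, for $c_0\le m\le1-c_0$,
$$C_{\rm BAWGN}(m,v)\ge2m(1-m)\,\mathsf P\Big(|G_1|\le\frac1{2\sqrt v}\Big)^2\ge\frac c{1+v},$$
where $c>0$ depends only on $c_0$. The entropy starts at $\ln M$ and is non-negative. So the expected number of measurements of size at most $j$ is at most $(1+N(j))\ln M/c$. Take $j=M$ and $j=K$.

(iii) Let $D_n=M\sum_i\rho_n(i)^2$ and $V_n=\mathbb E[(m_n'-m_n)^2\mid\mathcal F_{n-1}]$. On $\{\tau\ge n\}$, both update factors lie in $[0,1/c_0]$. Each has conditional mean one and conditional variance between $V_n$ and $V_n/c_0^2$. On $[0,1/c_0]$ we have $t^p\le1+p(t-1)-c_1(t-1)^2$, with $c_1=\frac12p(1-p)c_0^{2-p}$. Hence
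$$\mathbb E[D_n\mid\mathcal F_{n-1}]\le e^{V_n/c_0^2}D_{n-1},\qquad \mathbb E[Q_p(\rho_n)\mid\mathcal F_{n-1}]\le e^{-c_1V_n}Q_p(\rho_{n-1}).$$
Choose $w\in(0,1)$ with $w/c_0^2=(1-w)c_1$. By Hölder's inequality, $D_n^{w}Q_p(\rho_n)^{1-w}$, stopped at $\tau$, is a non-negative supermartingale that starts at one. Since $D_\tau\ge(1-\epsilon)^2M$ and $Q_p\le1$, we get
$$\mathbb E[Q_p(\rho_\tau)]\le\big((1-\epsilon)^2M\big)^{-w}.\qquad∎$$

#### 2) A monotone envelope

Fix $0<\eta<\min\{\gamma,1/4\}$, and put $\vartheta=\theta+\eta$ and $b=\vartheta/(1-\vartheta)$. The function $x^b(1-x)$ increases on $[0,\vartheta]$ and decreases on $[\vartheta,1]$. Define
$$R_j(\rho)=\sum_{i>j}\rho^\downarrow(i),\qquad J(\rho)=\max_{1\le j\le M}\Big(\frac j{\vartheta M}\Big)^b\frac{R_j(\rho)}{1-\vartheta}.$$
Write $J_n=J(\rho_n)$. All posterior entries are positive and $R_j\le1-j/M$, so $0<J_n\le1$.

**Lemma 4.** *Under sortPM, for $1\le n\le\tau$,*
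$$J_n\le\max\Big\{\Lambda_nJ_{n-1},\ \frac1{1-\vartheta}\Big(\frac{k_n}{\vartheta M}\Big)^b\Big\}.$$
*If $m_n'\le\vartheta$, then $J_n\le\Lambda_nJ_{n-1}$.*

*Proof.* Suppose first that $m_n'\le m_n$. Then $\rho_n\le\Lambda_n\rho_{n-1}$ entrywise. Since $R_j$ is the least sum of $M-j$ entries, $R_j(\rho_n)\le\Lambda_nR_j(\rho_{n-1})$ for all $j$. Both claims follow.

Suppose next that $m_n'>m_n$. The probed locations remain the $k_n$ most likely, so $R_j(\rho_n)=\Lambda_nR_j(\rho_{n-1})$ for $j\ge k_n$. For $j<k_n$, the $j$ largest entries carry at least the fraction $j/k_n$ of $m_n'$. Therefore
$$j^bR_j(\rho_n)\le j^b\big(1-m_n'\,j/k_n\big).$$
The right side is at most $k_n^b$, which gives the first claim. If $m_n'\le\vartheta$, it increases in $j$ up to $j=k_n$, where it equals $k_n^bR_{k_n}(\rho_n)$. This gives the second claim. ∎

#### 3) The drift of the envelope

Put $\mu=(\gamma-\eta)/b$ and
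$$u(x)=\int_0^{1+\eta}\min\{x,t\}\,t^{\mu-2}\,dt,\qquad x\ge0.$$
This function is non-negative, non-decreasing and concave. It is bounded by $\bar u=(1+\eta)^\mu/\mu$, and $u''(x)=-x^{\mu-2}$ on $(0,1+\eta)$. With $\ell=\min\{\mu,1\}/2$, the bound $\min\{x,t\}\le x^\ell t^{1-\ell}$ shows that $u(x)=O(x^\ell)$.

Let $c_\eta=\min_{|t-1|\le\eta}t^{\mu-2}$. For $x\in(0,1]$ and $t>0$, Taylor's theorem and concavity give
$$u(tx)\le u(x)+xu'(x)(t-1)-\frac{c_\eta}2x^\mu(t-1)^2\,\mathbf 1\{|t-1|\le\eta\}.\tag{13}$$

*Narrow measurements.* By the first claim of Lemma 4,
$$u(J_n)\le u(\Lambda_nJ_{n-1})+O\big((K/M)^{b\ell}\big).$$
Jensen's inequality then gives
$$\mathbb E[u(J_n)\mid\mathcal F_{n-1}]\le u(J_{n-1})+M^{-b\ell+o(1)}.\tag{14}$$

*Wide measurements.* Write $v=N(k_n)$. Then $v\ge N(K)\to\infty$, and $|m_n-\theta|\le1/(2K)$ by Lemma 3(i). Also
$$\xi_n=\pm\frac1{2v}+\frac{G_n}{\sqrt v},$$
where the sign is determined by whether $W\in S_n$. The following three estimates hold for all large $M$, uniformly over histories that lead to a wide measurement.

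First, $m_n'>\vartheta$ requires $\xi_n>\ln\frac{\vartheta(1-m_n)}{m_n(1-\vartheta)}$, and this threshold is bounded below by a positive constant. Since $N(K)/\ln M\to\infty$, the Gaussian tail bound gives
$$\mathsf P(m_n'>\vartheta\mid\mathcal F_{n-1})\le e^{-\Omega(N(K))}=o(1/N(M)).\tag{15}$$

Second, along any sequence with $v\to\infty$ and $m_n\to\theta$, (2) gives $\sqrt v(\Lambda_n-1)\to-\theta G_n$, for either sign and each fixed value of $G_n$. By Fatou's lemma, for large $M$,
$$\mathbb E\big[(\Lambda_n-1)^2\mathbf 1\{|\Lambda_n-1|\le\eta\}\mid\mathcal F_{n-1}\big]\ge\frac{(1-\eta)\theta^2}v.\tag{16}$$

Third, $R_{k_n}(\rho_{n-1})=1-m_n\ge1-\vartheta$. Taking $j=k_n$ in the definition of $J$ and using (3),
$$J_{n-1}^\mu\ge\Big(\frac{k_n}{\vartheta M}\Big)^{\gamma-\eta}\ge\frac v{(1+\eta)\,\vartheta^{\gamma-\eta}N(M)}.\tag{17}$$

The second claim of Lemma 4 gives $u(J_n)\le u(\Lambda_nJ_{n-1})+\bar u\,\mathbf 1\{m_n'>\vartheta\}$. Apply (13) with $t=\Lambda_n$, which has conditional mean one, and then (15)–(17). The variance $v$ cancels, and we obtain
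$$\mathbb E[u(J_n)\mid\mathcal F_{n-1}]\le u(J_{n-1})-\frac{d_\eta-o(1)}{N(M)},\qquad d_\eta=\frac{c_\eta(1-\eta)\theta^2}{2(1+\eta)\vartheta^{\gamma-\eta}}.\tag{18}$$

*Summation.* Sum (14) and (18) over $n\le\tau$. By $0\le u\le\bar u$ and Lemma 3(ii),
$$\frac{d_\eta-o(1)}{N(M)}\,\mathbb E[\tau_{\rm wide}]\le\bar u+M^{-b\ell+o(1)}\,\mathbb E[\tau_{\rm nar}]=\bar u+o(1).$$
Also $\mathbb E[\tau_{\rm nar}]=o(N(M))$. Hence $\limsup\mathbb E[\tau]/N(M)\le\bar u/d_\eta$.

The strategy does not depend on $\eta$. As $\eta\downarrow0$,
$$\bar u\to\frac\theta{\gamma(1-\theta)},\qquad d_\eta\to\frac{\theta^{2-\gamma}}2,$$
so $\bar u/d_\eta\to\kappa(\gamma,\theta)$. ∎

### C. Proofs of Theorems 1 and 2 and Corollary 1

*Theorem 1.* For $f(k)=k^\gamma$, apply Lemma 1 with $A=N(M)$ and $\theta=\theta_\gamma$. Then
$$\nu=0,\qquad \omega_n=1,\qquad a=\frac\gamma{2-\gamma},\qquad L=\frac{(2-\gamma)^2}{2(1-\gamma)},$$
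which gives (5).

For general $f$, take a small $\eta>0$ with $\gamma+\eta<1$. By (3), for large $M$ we may apply Lemma 1 with exponent $\gamma+\eta$, with $\theta=\theta_{\gamma+\eta}$ and with $A=(1-\eta)N(M)$. This gives
$$\liminf_{M\to\infty}\frac{T^*_\epsilon(M)}{N(M)}\ge(1-\epsilon)(1-\eta)\kappa_{\gamma+\eta}.$$
Now let $\eta\downarrow0$.

For the upper bound, fix $\epsilon'\in(0,\epsilon)$. Run $\mathrm{sortPM}(\theta_\gamma,\epsilon')$ with probability $(1-\epsilon)/(1-\epsilon')$, and otherwise stop at once. This strategy is $\epsilon$-reliable. By Lemma 2,
$$\limsup_{M\to\infty}\frac{T^*_\epsilon(M)}{N(M)}\le\frac{1-\epsilon}{1-\epsilon'}\,\kappa_\gamma .$$
Now let $\epsilon'\downarrow0$. ∎

*Theorem 2.* The upper bound is Lemma 2. For the lower bound, take a small $\eta>0$ with $(\gamma+\eta)(1-\theta)<1$. Apply Lemma 1 with exponent $\gamma+\eta$, the given $\theta$, and $A=(1-\eta)N(M)$.

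By Lemma 3(i), $\omega_n=1+o(1)$ uniformly over wide measurements. Since $N(k_n)\ge N(1)>0$, it also gives $\omega_n=O(1)$ uniformly over narrow ones. Parts (ii) and (iii) of Lemma 3 now yield
$$(1+o(1))\,\mathbb E[\tau]+M^{o(1)}\ge(1-o(1))(1-\eta)\,\kappa(\gamma+\eta,\theta)\,N(M).$$
Divide by $N(M)=M^{\gamma+o(1)}$, let $M\to\infty$, and then let $\eta\downarrow0$. ∎

*Corollary 1.* The function $\phi(q)=q^{1-\gamma}(1-q)/2$ has its unique maximum on $[0,1]$ at $\theta_\gamma$, with value $1/(\gamma\kappa_\gamma)$. Taking $k=\lceil\theta_\gamma M\rceil$ and using (4) gives $\liminf N(M)C(M)\ge\phi(\theta_\gamma)$.

In the other direction, (3) and (4) give, for each small $\eta>0$ and all large $M$,
$$N(M)C(M)\le\frac{q^*(M)^{1-\gamma-\eta}\,\big(1-q^*(M)\big)}{2(1-\eta)}.$$
Along any subsequence on which $q^*(M)\to q$, letting $\eta\downarrow0$ shows that $\limsup N(M)C(M)\le\phi(q)$. Hence $q=\theta_\gamma$, and $N(M)C(M)\to1/(\gamma\kappa_\gamma)$.

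The first relation in (6) now follows from Theorem 1. The second follows from Karamata's theorem, since
$$\sum_{x=2}^M\frac1{xC(x)}\sim\gamma\kappa_\gamma\sum_{x=2}^M\frac{N(x)}x\sim\kappa_\gamma N(M).\qquad∎$$

## References

[1] A. Lalitha, N. Ronquillo, and T. Javidi, "Improved target acquisition rates with feedback codes," arXiv:1712.05865, 2017; *IEEE J. Sel. Topics Signal Process.*, 2018.

[2] S.-E. Chiu and T. Javidi, "Sequential measurement-dependent noisy search," in *Proc. IEEE Information Theory Workshop*, 2016.

[3] S.-E. Chiu and T. Javidi, "Low complexity sequential search with size-dependent measurement noise," arXiv:2005.07814.

[4] Y. Kaspi, O. Shayevitz, and T. Javidi, "Searching with measurement dependent noise," *IEEE Trans. Inf. Theory*, 2018; arXiv:1611.08959.

[5] L. Zhou and A. Hero, "Achievable resolution limits for the noisy adaptive 20 questions problem," arXiv:2105.00265.

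[6] M. A. Davenport and E. Arias-Castro, "Compressive binary search," arXiv:1202.0937.

[7] M. L. Malloy and R. D. Nowak, "Near-optimal compressive binary search," arXiv:1203.1804.

[8] T. Y. Simchi, Y. Kochman, and O. Sabag, "Yes, follow the leader! On optimal Gaussian scanning," arXiv:2612.45534.

[9] E. C. Posner and H. Rumsey, "Continuous sequential decision in the presence of a finite number of hypotheses," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[10] K. Sh. Zigangirov, "On a problem of optimal scanning," *Theory Probab. Appl.*, vol. 11, no. 2, pp. 294–298, 1966.

[11] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.

[12] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

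[14] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I: General Theory*, 2nd ed. Springer, 2001.
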